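\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf Synthesis of singular terminal behaviors\\ and the number of negative conductances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The terminal behavior of a network with negative conductances can fold, cross itself, and pass through singularities. We study which such behaviors can be built from two-terminal resistors alone, and with how many negative edges. A behavior at $d+1$ terminals is a compact connected immersed $d$-manifold of potentials and currents. It is realized if it is traced by regular operating points of a network, which may have other operating points. We prove that a behavior is a smooth limit of realized ones if and only if it is exact and its scattering matrix is stably null-homotopic. The least number of negative edges in such an approximation lies between $w$ and $w+3d$, where $w$ is an explicit Maslov-type count, and a gap of order $d$ is unavoidable. The main step reduces nonlinear to linear synthesis: for $q\ge 2d+1$, an exact behavior can be approximated with $q$ negative edges whenever its tangent planes are realized by a smooth family of linear networks with $q$ negative edges. Two cases are solved without approximation. A current-voltage arc is realized with at most $q$ negative edges if and only if the inclination of its tangent can be followed within $(-q\pi,\pi/2)$. A singularity of finite multiplicity occurs with at most $q$ negative edges if and only if its corank is at most $q$.
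\end{abstract}

\section{Introduction}

Network synthesis asks which relations between terminal potentials and currents can be built from given elements, and at what cost. For linear resistors the attainable relations are known. Positive conductances produce the Laplacian matrices~\cite{vds10,db13}, and signed conductances produce all reciprocal, shift-invariant linear relations~\cite[Theorem~8.1]{jekel}. Nonlinear synthesis is listed as an open direction in~\cite{kron}. Franci, Besselink and van der Schaft~\cite{fbs} pose the characterization and synthesis problem for \emph{signed} nonlinear networks, in which negative edges create the singular and ultrasensitive responses sought in neuromorphic design. They analyze a given network near a simple singularity, and find transcritical and pitchfork bifurcations when one edge is negative.

Our goal is the inverse problem. We prescribe a terminal behavior, with all its folds and singularities, and ask whether a signed network produces it. We measure the cost by the number of negative edges, because these are the elements that amplify.

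The closest synthesis results that we know concern single-valued maps and use multiport elements. Chua and Curtin~\cite{cc} realize reciprocal piecewise-linear maps with two-terminal resistors and ideal transformers. Scellier and Mishra~\cite{sm} approximate continuous maps with resistors, diodes, and independent and controlled sources. On the geometric side, Giroux~\cite{giroux} and Latour~\cite{latour} proved that an exact Lagrangian immersion of a closed manifold has a generating function exactly when its Gauss map is stably trivial; see~\cite[Theorem~2.4]{acgk} and, for a recent classification,~\cite{cs}. Our topological condition is theirs. Their generating functions, however, are arbitrary smooth functions. A network potential must be a sum of functions of single potential differences, and all but $q$ of these must be convex if only $q$ negative edges are available. Our contribution is to meet these constraints.

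The results are organized as follows. Section~II defines behaviors and their realization by regular operating points. Section~III derives the obstructions to synthesis and the lower bound $w$. Section~IV shows that $q$ linear negative resistors realize any polynomial unfolding in $q$ variables, linear in its parameters, on a bounded region. This determines which singularities of finite multiplicity they can create. Section~V reduces approximate nonlinear synthesis to linear synthesis when $q\ge2d+1$. Section~VI deduces the characterization and the bounds $w$ and $w+3d$ (Theorem~\ref{thm:main}). It also excludes unwanted operating points, over a bounded range of potentials, for embedded behaviors that are linear at infinity. Section~VII solves the problem exactly for arcs at two terminals. Section~VIII gives examples and Section~IX concludes.

\section{Preliminaries on signed networks}

All maps are smooth, limits are taken in $C^\infty$, and $|\cdot|$ is the maximum norm. The numbers of negative, nonpositive and positive eigenvalues of a symmetric matrix are $n_-$, $n_\le$ and $n_+$.

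\subsection{Networks and behaviors}

Following~\cite{fbs}, a \emph{signed network} is a finite connected graph in which each oriented edge $e$ has a potential $G_e:\R\to\R$ and carries the current $G_e'(y_e)$ at voltage $y_e$. Each edge is either \emph{positive}, with $G_e''>0$ everywhere, or \emph{negative}, with $G_e''<0$ everywhere. Parallel edges and bias currents $G_e'(0)\neq0$ are allowed. There are $d+1\ge2$ terminals, one of which is grounded. Let $z\in\R^d$ be the potentials of the others, $z_C$ those of the central nodes, and $K(z,z_C)=\sum_eG_e(y_e)$. Kirchhoff's laws read $K_{z_C}=0$ and $K_z=u$, where $u\in\R^d$ is the vector of terminal currents. The Hessian of $K$ is the grounded Laplacian.

More generally, a \emph{family} is a function $P(z,x)$ on an open subset of $\R^d\times\R^N$, where $x$ is the vector of \emph{hidden} variables. An \emph{operating point} is a solution of $P_x=0$. It is \emph{regular} if the differential of $P_x$ with respect to $(z,x)$ has rank $N$. The regular operating points form a $d$-manifold $\Sigma_P$, on which $(z,P_z)$ is an immersion.

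A \emph{behavior} is an immersion $\iota=(z,u):\Lambda\to\R^d\times\R^d$ of a compact connected $d$-manifold, possibly with boundary. The family $P$ \emph{generates} $\iota$ if $\iota=(z,P_z)\circ j$ for an embedding $j:\Lambda\to\Sigma_P$. A network \emph{realizes} $\iota$ if $K$ generates it. We write $q(\iota)$ for the least $q$ such that $\iota$ is a limit of behaviors realized with at most $q$ negative edges, and put $q(\iota)=\infty$ if there is none.

\begin{remark}[Regularity]
An operating point of a network is regular when no nonzero null vector of its Laplacian vanishes at all terminals. This is weaker than the invertibility of the central block assumed in~\cite{fbs}. By Sard's theorem, generic bias currents make all operating points regular.
\end{remark}

If the equations for some hidden variables are solved with an invertible Hessian block, substituting the solution preserves regularity and the generated behavior. We call this Kron reduction step \emph{elimination}. Additive constants in potentials are ignored.

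\begin{lemma}\label{lem:persist}
Let $P$ generate $\iota$ through $j$, and let $P_k\to P$ near $j(\Lambda)$. For large $k$, $P_k$ generates a behavior $\iota_k\to\iota$ through an embedding $j_k\to j$. Operating points of $P_k$ that converge to a point of $j(\operatorname{int}\Lambda)$ eventually lie in $j_k(\Lambda)$.
\end{lemma}
\begin{proof}
Let $M(\lambda)$ be the differential of $P_x$ at $j(\lambda)$. The map $(\lambda,s)\mapsto j(\lambda)+M(\lambda)^\top s$ gives tubular coordinates, in which $\partial_sP_x=MM^\top$ is invertible at $s=0$. By the implicit function theorem, $(P_k)_x=0$ has a unique small solution $s_k(\lambda)$, and $s_k\to0$.
\end{proof}

\subsection{Small-signal models}

Consider a quadratic family in $(\zeta,\xi)\in\R^d\times\R^N$ with Hessian
\[
S=\begin{bmatrix}A&B\\B^\top&C\end{bmatrix}.
\]
It is regular when $[B^\top\ C]$ has rank $N$, and then it generates the $d$-plane
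\[
\{(\zeta,A\zeta+B\xi):B^\top\zeta+C\xi=0\}.
\]
A \emph{linear family} for $\iota$ is a smooth map $\lambda\mapsto S(\lambda)$ such that $S(\lambda)$ is regular and generates the tangent plane $T_\lambda=d\iota(T_\lambda\Lambda)$. Substitutions $\xi\mapsto g(\lambda)\xi+\Gamma(\lambda)\zeta$ with $g$ invertible preserve this property. So does adding $\pm$ the square of a new hidden variable.

Let $\LL$ be the set of grounded Laplacians of connected, positively weighted graphs on the terminals. Its elements are positive definite. Those of complete graphs form a cone $\LL^\circ$, which is open in the symmetric matrices. A \emph{model of order $q$} is a linear family with $N=q$ and $A(\lambda)\in\LL$. Adding squares raises the order at will.

We call $\iota$ \emph{small-signal realizable} with $q$ negative edges if it has a linear family given by the Laplacians of a fixed connected graph with conductances $c_e(\lambda)$, of which $q$ are always negative and the others always positive. We call $\iota$ \emph{exact} if $u^\top dz$ is an exact $1$-form on $\Lambda$. Locally this is reciprocity: the planes $T_\lambda$ are Lagrangian.

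\begin{lemma}\label{lem:model}
A behavior realized with $q$ negative edges is exact and small-signal realizable with $q$ negative edges. The latter property implies that it has a model of order $q$.
\end{lemma}
\begin{proof}
We have $u^\top dz=d(K\circ j)$, and the Hessian of $K$ along $j$ is a linear family. For the second claim, write the Laplacian as $L_+-D_-\Xi D_-^\top$. Here $L_+$ has each negative conductance replaced by $1$, $D_-$ is the incidence matrix of the negative edges, and $\Xi=\diag(1-c_e)>0$. Eliminating $\xi\in\R^q$ from
\[
\tfrac12v^\top L_+v-v^\top D_-\xi+\tfrac12\xi^\top\Xi^{-1}\xi
\]
returns the given family. Eliminating the central potentials instead gives a linear family with $N=q$. Its block $A$ is the Kron reduction of $L_+$, which lies in $\LL$~\cite{vds10}.
\end{proof}

\section{Obstructions to synthesis}

The \emph{scattering matrix} $U(\lambda)$ of an exact behavior sends $\zeta-\ii\eta$ to $\zeta+\ii\eta$ for all $(\zeta,\eta)\in T_\lambda$. This rule identifies Lagrangian planes with symmetric unitary matrices. If $U(\lambda)$ has eigenvalues $e^{2\ii\theta_k}$, then in a suitable orthonormal basis $T_\lambda$ consists of $d$ uncoupled conductances $\tan\theta_k$. We call $\iota$ \emph{stably trivial} if, for some $r$, the map $\lambda\mapsto U(\lambda)\oplus I_r$ is null-homotopic among symmetric unitary matrices.

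In that case $\det U=e^{2\ii\Theta}$ for a continuous real function $\Theta$. At each $\lambda$ choose phases $\theta_k$ with sum $\Theta(\lambda)$, and put
\[
\nu_o=-\sum_k\Big\lfloor\frac{\theta_k}\pi\Big\rfloor,\qquad
\nu_s=-\sum_k\Big\lceil\frac{\theta_k}\pi-\frac12\Big\rceil .
\]
These integers do not depend on the choice of phases, and a change of $\Theta$ adds the same constant to both. They are Maslov indices~\cite{arnold}, which count passages through open-circuit and short-circuit singularities. The \emph{width} of $\iota$ is
\begin{equation}\label{eq:width}
w(\iota)=\max_\Lambda\nu_o-\min_\Lambda\nu_s .
\end{equation}
It is nonnegative because $\nu_o\ge\nu_s$. The next lemma records classical facts about generating functions, with the constants that we need.

\begin{lemma}\label{lem:index}
An exact behavior with a linear family $S$ is stably trivial. For a suitable $\Theta$, and with $t_k=\theta_k/\pi$,
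\begin{align*}
n_-(S)&=\nu_o,& n_\le(S)&=-\textstyle\sum_k\lceil t_k-1\rceil,\\
n_\le(C)&=\nu_s,& n_-(C)&=-\textstyle\sum_k\lfloor t_k+\frac12\rfloor .
\end{align*}
\end{lemma}
\begin{proof}
For $\tau\in[0,1]$, the sets
\[
\{(\zeta,\tau\xi;\,A\zeta+B\xi,\eta'):B^\top\zeta+C\xi=\tau\eta'\}
\]
are Lagrangian planes in $\R^{2(d+N)}$. By regularity they depend continuously on $(\lambda,\tau)$. At $\tau=0$ we get $T_\lambda\oplus(0\times\R^N)$. At $\tau=1$ we get the graph of $S$, which is contracted by scaling $S$. This proves stable triviality.

Let $\Pi=\diag(I_d,0)$. The eigenvalues of $S+\ii\Pi$ lie in the closed upper half-plane. None is zero, since a null vector would have $\zeta=0$, $B\xi=0$ and $C\xi=0$. The sum $\alpha$ of their arguments in $[0,\pi]$ is therefore continuous in $\lambda$.

Consider the group of substitutions $(\zeta,\xi)\mapsto(O\zeta,g\xi+\Gamma\zeta)$ with $O$ orthogonal. They fix $\Pi$ and multiply $\det(S+\ii\Pi)$ by positive numbers, so $\alpha$ is constant along each component of the group. Each component contains a diagonal sign matrix, which acts by similarity. Hence $\alpha$ is invariant.

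At a fixed $\lambda$, complete the squares in the nondegenerate part of $C$. Since $B$ is injective on $\ker C$, each remaining hidden variable can be paired with one coordinate of $\zeta$. Shifting these hidden variables absorbs all other terms containing those coordinates. Diagonalizing what is left splits $S$ into three kinds of blocks:
\begin{itemize}
\item $(\tan\theta)$ in one coordinate of $\zeta$, with $|\theta|<\pi/2$, contributing $\pi/2-\theta$ to $\alpha$;
\item $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ in a pair, with $\theta=-\pi/2$, contributing $\pi=\pi/2-\theta$;
\item $(1)$ or $(-1)$ in one hidden variable, contributing $0$ or $\pi$.
\end{itemize}
Thus $\Theta=d\pi/2-\alpha$ is continuous and equals the sum of these phases minus $\pi n_-(C)$. Lower one phase by $\pi n_-(C)$. The four formulas now follow by counting blocks.
\end{proof}

\begin{theorem}\label{thm:nec}
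A limit $\iota$ of realized behaviors is exact and stably trivial, and $q(\iota)\ge w(\iota)$.
\end{theorem}
\begin{proof}
Realized behaviors are exact and stably trivial by Lemmas~\ref{lem:model} and~\ref{lem:index}. Both properties pass to the limit, because periods converge and nearby maps are homotopic. A model of order $q$ has $A>0$, so $\nu_o=n_-(S)\le q$, while $\nu_s=n_\le(C)\ge0$. Hence $w\le q$ for realized behaviors. Finally, $\nu_o$ is lower and $\nu_s$ is upper semicontinuous in the phases. So $\iota_k\to\iota$ implies $w(\iota)\le w(\iota_k)$ for large $k$.
\end{proof}

\section{Synthesis of singular networks}

\subsection{Ridge functions from positive edges}

\begin{lemma}\label{lem:ridge}
Let $Q(v)$ be the potential of a complete graph with positive linear conductances. Let $a_1,\dots,a_r$ be nonzero vectors whose entries sum to zero. There is $\gamma>0$ such that, whenever $|\varphi_l''|\le\gamma$ on $\R$ for all $l$, the function
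\[
Q(v)+\sum_l\varphi_l(a_l^\top v)
\]
is obtained by eliminating added nodes from a network of positive edges.
\end{lemma}
\begin{proof}
After rescaling, each vector is $a=a^+-a^-$ with $a^\pm$ nonnegative and of sum $1$. Add two nodes with potentials $s^\pm$. Join them to each node $i$ by conductances $8\gamma a_i^\pm$, omitting zero ones, and to each other by an edge with potential $G$. With $t=a^\top v$ and $y=s^+-s^-$, elimination leaves
\[
\min_y\big[G(y)+2\gamma(y-t)^2\big]+\gamma Q_a(v),
\]
where $Q_a$ is a shift-invariant quadratic form depending only on $a$.

Put $\psi(t)=\varphi(t)+\gamma t^2$, so that $\gamma\le\psi''\le3\gamma$. Then $y(t)=t-\psi'(t)/(4\gamma)$ is an increasing diffeomorphism of $\R$. Define $G$ by $G'(y(t))=\psi'(t)$. This edge is positive, the minimum is attained at $y(t)$, and its derivative in $t$ is $\psi'(t)$.

All these subnetworks together contribute $\sum_l\varphi_l(a_l^\top v)+\gamma Q_1(v)$ for a fixed shift-invariant quadratic form $Q_1$. For small $\gamma$, the remainder $Q-\gamma Q_1$ is the potential of a complete graph with positive conductances.
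\end{proof}

\subsection{Controlled sources from negative edges}

We now operate $q$ negative resistors at large voltages and couple them weakly to other nodes. They then act on those nodes as arbitrary nonlinear controlled sources. A separation of scales is also used in~\cite{sm}, where controlled sources are given elements.

\begin{lemma}\label{lem:source}
Let $v\in\R^m$ be the potentials of $m$ nodes relative to ground, and let $A_0$ be the grounded Laplacian of a positively weighted complete graph on these $m+1$ nodes. Let $f:\R^q\to\R$ and $h:\R^q\to\R^m$ be polynomial, and let $\rho>0$. There is $\kappa>0$ such that, for all small $\delta>0$, some network containing these nodes has the following properties.

1) Its negative edges are $q$ linear conductances $-\kappa$. We denote their voltages by $X=x/\delta$.

2) Eliminating all variables except $(v,x)$ leaves $\frac12v^\top A_0v+R_\delta(v,x)$, where
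\[
R_\delta(v,x)=f(x)-h(x)^\top v\quad\text{for }|v|,|x|\le\rho .
\]

3) $\partial_xR_\delta=O(1/\delta)$ uniformly on $\R^m\times\R^q$.

4) Its positive edges form a connected spanning graph.
\end{lemma}
\begin{proof}
Add nodes $j^\pm$ with potentials $c_j\pm X_j/2$, for $j=1,\dots,q$. Join all pairs of the $M=m+1+2q$ nodes by conductances $\varepsilon$. Eliminating the $c_j$ leaves $\frac\kappa2X^\top X$, with $\kappa=\varepsilon M/2$, plus a complete graph with conductances $\varepsilon M/(m+1)$ on the original nodes. Fix $\varepsilon$ so small that further positive conductances bring this graph up to $A_0$. Let $Q$ be the potential of the resulting graph on $M$ nodes.

Powers of linear forms span all polynomials. Hence
\[
f(x)=\sum_lp_l(b_l^\top x),\quad
-h(x)^\top v=\sum_l\tilde p_l(a_l^\top v+\tilde b_l^\top x)
\]
with polynomials $p_l,\tilde p_l$ in one variable. Cut these off to compact support, keeping the identities for $|x|\le\rho$ and $|v|\le1$. Define
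\[
R_\delta=\sum_lp_l(\delta b_l^\top X)+\frac1\delta\sum_l\tilde p_l\big(\delta(a_l^\top v+\tilde b_l^\top X)\big).
\]
Since $h(x)^\top v$ is linear in $v$, the formula in 2) holds when $\delta\rho\le1$. Property 3) is immediate.

As a function of $(v,X)$, $R_\delta$ is a sum of ridge functions in \emph{fixed} directions whose profiles have second derivatives $O(\delta)$. Lemma~\ref{lem:ridge} therefore realizes $Q+R_\delta$ with positive edges. The variables $c_j$ do not occur in $R_\delta$. A conductance $-\kappa$ between each $j^+$ and $j^-$ cancels $\frac\kappa2X^\top X$.
\end{proof}

\subsection{The singularities created by $q$ negative edges}

\begin{theorem}\label{thm:poly}
Let $f:\R^q\to\R$ and $\phi:\R^q\to\R^d$ be polynomial, $A\in\LL^\circ$, and $\rho>0$. There is a network with $q$ linear negative edges, with rescaled voltages $x$, whose operating points in $|x|,|u|\le\rho$ are given exactly by
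\[
\frac\partial{\partial x}\big[f(x)-u^\top\phi(x)\big]=0,\qquad z=\phi(x)+A^{-1}u .
\]
At these points the grounded Laplacian has the same index and nullity as the Hessian of $f-u^\top\phi$.
\end{theorem}
\begin{proof}
On a sufficiently large box, Lemma~\ref{lem:source} gives the reduced potential $\frac12(z-\phi)^\top A(z-\phi)+f$. For fixed $x$, property 4) shows that $K-u^\top z$ has positive definite Hessian in all other variables, including $z$. Eliminating them gives $z=\phi+A^{-1}u$ and leaves $f-u^\top\phi-\frac12u^\top A^{-1}u$.
\end{proof}

Thus the Lyapunov--Schmidt reduction studied in~\cite{fbs} can be prescribed, on a region of any size. We say that a function germ at a critical point \emph{occurs} in a network if it agrees with $K-u^\top z$ at an operating point, for fixed $u$, up to coordinate changes and nondegenerate quadratic forms in additional variables.

\begin{corollary}\label{cor:sing}
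A germ of finite multiplicity $\mu$ and corank $c\ge1$ occurs in a network with at most $q$ negative edges if and only if $c\le q$. It occurs with $c$ linear negative edges and $\mu$ terminals, with the terminal currents as the parameters of a universal unfolding.
\end{corollary}
\begin{proof}
By the proof of Lemma~\ref{lem:model}, the grounded Laplacian differs from a positive definite matrix by a matrix of rank at most $q$. Hence $c\le q$. Conversely, the splitting lemma and finite determinacy reduce the germ to a polynomial $f$ in $c$ variables. If the monomials $1,\phi_1,\dots,\phi_{\mu-1}$ form a basis of its local algebra, then $f-u^\top\phi$ is a universal unfolding up to constants~\cite{agv}. Apply Theorem~\ref{thm:poly} and the Morse lemma with parameters.
\end{proof}

\section{From small-signal to nonlinear synthesis}

A family of linear networks realizing the planes $T_\lambda$ does not usually come from a nonlinear network. That would require each $c_e(\lambda)$ to be a function of the voltage across $e$ alone. The next theorem shows that, for $q\ge2d+1$, this integrability constraint costs no further negative edge.

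\begin{theorem}\label{thm:hp}
Let $q\ge2d+1$. Suppose that $\iota$ is exact and small-signal realizable with at most $q$ negative edges or, more generally, that it is exact and has a model of order $q$. Then $\iota$ is a limit of behaviors realized with $q$ negative edges, all of them linear.
\end{theorem}

In the construction, the voltages across the negative edges encode the point $\lambda$. They control the bias currents of a fixed diode network, and so tune it to the conductances required at $\lambda$.

\begin{proof}
Write $\iota=(\bar z,\bar u)$ and let $S$ be a model of order $q$. Replacing $\bar u$ by $\bar u+\varepsilon A_0\bar z$, with $A_0\in\LL^\circ$, preserves exactness and adds $\varepsilon A_0$ to $A$. We may thus assume that $A(\lambda)\in\LL^\circ$.

\emph{Step 1: the hidden increments can be made injective.} By regularity there is a unique bundle map $\xi:T\Lambda\to\R^q$ with
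\[
d\bar u=A\,d\bar z+B\xi,\qquad 0=B^\top d\bar z+C\xi .
\]
The pair $(d\bar z,\xi)$ is injective. A substitution with a small constant matrix $\Gamma$ replaces $\xi$ by $\xi-\Gamma d\bar z$ and keeps $A$ in $\LL^\circ$. The new map is injective on $\ker d\bar z$. The unit tangent vectors $\tau$ outside $\ker d\bar z$ form a manifold of dimension $2d-1<q$, on which $(\tau,\Gamma)\mapsto\xi\tau-\Gamma d\bar z\,\tau$ is a submersion. For almost every $\Gamma$ it therefore has no zero. So we may assume that $\xi$ is injective.

\emph{Step 2: they can be made integrable.} By Whitney's theorem there is an embedding $\bar x:\Lambda\to\R^q$. The space of injective linear maps $\R^d\to\R^q$ is $(q-d-1)$-connected~\cite{hus}, and $q-d-1\ge d$. Hence $\xi$ and $d\bar x$ are homotopic through injective bundle maps. Lifting the homotopy gives $g:\Lambda\to GL_q(\R)$ with $\xi=g\,d\bar x$. Substituting $g$ in the model does not change $A$. With $j=(\bar z,\bar x)$, and $\psi$ a primitive given by exactness, we now have
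\begin{equation}\label{eq:compat}
d\psi=(\bar u,0)^\top dj,\qquad d(\bar u,0)=S\,dj .
\end{equation}

\emph{Step 3: a generating family of special form.} For each pair $e=\{i,k\}$ of terminals let $\ell_e(z)=\log(e^{-z_i}+e^{-z_k})$, where the ground has potential $0$. The Hessian of $\ell_e$ is a positive multiple of the Laplacian of the edge $e$. Since $A\in\LL^\circ$, there are smooth $a_e(\lambda)>0$ with $\sum_ea_e\nabla^2\ell_e(\bar z)=A$. Put $\Delta=(\Delta_z,\Delta_x)=(z,x)-j(\lambda)$ and
\begin{align*}
P^\lambda(z,x)={}&\psi+\bar u^\top\Delta_z+\Delta_z^\top B\Delta_x+\tfrac12\Delta_x^\top C\Delta_x\\
&+\sum_ea_e\big[\ell_e(z)-\ell_e(\bar z)-\nabla\ell_e(\bar z)^\top\Delta_z\big],
\end{align*}
with all coefficients evaluated at $\lambda$. This equals $\psi+(\bar u,0)^\top\Delta+\frac12\Delta^\top S\Delta+O(|\Delta|^3)$. By~\eqref{eq:compat}, its derivative with respect to $\lambda$ is $O(|\Delta|^2)$.

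Choose a smooth map $r$ from a neighborhood of $\bar x(\Lambda)$ to $\Lambda$ with $r\circ\bar x=\mathrm{id}$, and set $P(z,x)=P^{r(x)}(z,x)$. By the last estimate, $P$ has gradient $(\bar u,0)$ and Hessian $S$ along $j$. If $\Lambda$ has a boundary, first extend all coefficients smoothly to an outer collar and let $r$ take values in the enlarged manifold. The two identities then hold on the interior of $\Lambda$, and on its boundary by continuity. Hence $P$ generates $\iota$. It has the form
\[
P=\sum_ea_e(x)\ell_e(z)-h(x)^\top z+f(x),\qquad a_e(x)>0 .
\]

\emph{Step 4: the network.} For each pair $e=\{i,k\}$ add a node with potential $s_e$, joined to $i$ and $k$ by exponential diodes. This is the diode pair of~\cite[Example~3.2]{kron}, here with a variable bias current $a>0$:
\[
\min_s\big[e^{s-z_i}+e^{s-z_k}-as\big]=a\,\ell_e(z)+a-a\log a .
\]
With $\tilde f=f-\sum_e(a_e-a_e\log a_e)$, it follows that
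\[
\sum_e\big(e^{s_e-z_i}+e^{s_e-z_k}\big)+\big[\tilde f(x)-h(x)^\top z-a(x)^\top s\big]
\]
generates $\iota$, with hidden variables $(s,x)$. The first sum is the potential of positive edges. The bracket is affine in $v=(z,s)$. Approximate $\tilde f$, $h$ and $a$ by polynomials near $\bar x(\Lambda)$, and apply Lemma~\ref{lem:source} with a Laplacian tending to zero. We obtain networks with $q$ linear negative edges whose reduced potentials converge to this family near the embedded copy of $\Lambda$. Lemma~\ref{lem:persist} completes the proof.
\end{proof}

Together with Lemma~\ref{lem:model}, this shows that for each $q\ge2d+1$ the behaviors realized with at most $q$ negative edges are a dense subset of the exact behaviors that are small-signal realizable with at most $q$ negative edges.

\section{Characterization of terminal behaviors}

\subsection{Construction of small-signal models}

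It remains to solve the linear problem. The first lemma is the linear part of the Giroux--Latour theorem. We include the usual composition argument, cf.~\cite[Lemma~2.16]{acgk}.

\begin{lemma}\label{lem:gl}
An exact, stably trivial behavior has a linear family.
\end{lemma}
\begin{proof}
For some $r$ the planes $T_\lambda\oplus(0\times\R^r)$ form a null-homotopic family. By homotopy lifting they equal $\Psi(\lambda)(\R^{d+r}\times0)$, where $\Psi$ is a symplectic matrix function homotopic to the identity. So $\Psi$ is a product of smooth symplectic factors $\Psi_l$ close to the identity. Write $\Psi_l=(\Psi_lJ^{-1})J$ with $J(\zeta,\eta)=(\eta,-\zeta)$. Each factor now has the form $\left[\begin{smallmatrix}a&b\\c&e\end{smallmatrix}\right]$ with $b$ invertible. It sends $(\zeta,\eta)$ to $(\zeta',\eta')$ exactly when $\eta=-W_\zeta$ and $\eta'=W_{\zeta'}$, where
\[
W=\tfrac12\zeta^\top b^{-1}a\zeta-\zeta^\top b^{-1}\zeta'+\tfrac12\zeta'^\top eb^{-1}\zeta' .
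\]
If a regular form $Q(\zeta,\xi)$ generates a plane, then $Q+W$, with $(\zeta,\xi)$ hidden, is regular and generates its image. Starting from $Q=0$ we generate $T_\lambda\oplus(0\times\R^r)$. Finally, declare the last $r$ potentials hidden. The result generates $T_\lambda$. It is regular because the last $r$ currents take all values on that plane.
\end{proof}

\begin{lemma}\label{lem:trim}
Given a linear family, let $p=\max n_\le(C)-\min n_-(C)$. Then there is a model of order $p+3d$.
\end{lemma}
\begin{proof}
We first split off squares by general position. Suppose that $n_-(C)\ge d+1$ everywhere and $N\ge d+2$. Let $\chi$ be smooth, positive on $(-\infty,0)$, and zero elsewhere. The matrix $\chi(C(\lambda))$ has rank at least $d+1$. So the set $\{(\lambda,s):\chi(C(\lambda))s=0\}$ is locally contained in manifolds of dimension $N-1$, and some $s\in\R^N$ is not in its projection. The vector $v=\chi(C)s$ satisfies $v^\top Cv<0$ everywhere. Its $C$-orthogonal complement is a stably trivial bundle of rank greater than $d$, hence trivial~\cite{hus}. In a new frame, $C=(-1)\oplus C'$. The same argument applies to positive directions.

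Put $a=\min n_-(C)$ and $b=\min n_+(C)$, so that $N=p+a+b$. Add squares until $a\ge d$ and $b\ge2d$. Then split off and eliminate squares until $a=d$ and $b=2d$. Neither operation changes $p$, so now $N=p+3d$.

Since $b=2d$, we can split off $d$ more positive squares, which we keep. For a fixed $A_0\in\LL^\circ$ this gives $\Gamma(\lambda)$ with $\Gamma^\top C\Gamma=A_0$. The substitution $\xi\mapsto\xi+t\Gamma\zeta$ turns $A$ into $t^2A_0+O(t)$, which lies in $\LL^\circ$ for large $t$.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
A behavior $\iota$ at $d+1$ terminals is a limit of behaviors realized by signed networks if and only if it is exact and stably trivial. In that case
\[
w(\iota)\le q(\iota)\le w(\iota)+3d ,
\]
and the upper bound holds with linear negative edges.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:nec} gives necessity and the lower bound. Conversely, for $0<\varepsilon<\frac12$ define $\iota_\varepsilon$ by rotating $z+\ii u$ to $e^{-\ii\pi\varepsilon}(z+\ii u)$. This linear symplectic map preserves exactness and stable triviality, and lowers each $t_k=\theta_k/\pi$ by $\varepsilon$. Lemma~\ref{lem:gl} gives a linear family for $\iota_\varepsilon$. For every real $t$,
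\[
\lfloor t-\varepsilon+\tfrac12\rfloor\le\lceil t-\tfrac12\rceil,\qquad
\lceil t-\varepsilon-\tfrac12\rceil\ge\lfloor t\rfloor .
\]
By Lemma~\ref{lem:index}, $n_-(C)\ge\nu_s$ and $n_\le(C)\le\nu_o$, where $\nu_s$ and $\nu_o$ belong to $\iota$ and a suitable $\Theta$. Hence $p\le w(\iota)$ in Lemma~\ref{lem:trim}, and $\iota_\varepsilon$ has a model of order $w(\iota)+3d\ge2d+1$. Apply Theorem~\ref{thm:hp} and let $\varepsilon\to0$.
\end{proof}

\begin{remark}[Reciprocity is not sufficient]
If $\Lambda$ is a ball, every reciprocal behavior is exact and stably trivial. In general the conditions are independent of each other. A plane figure eight with unequal lobes is stably trivial but not exact. A closed plane curve with zero signed area and nonzero rotation number is exact but not stably trivial, because $\det U$ winds around the origin. No number of negative edges approximates either curve.
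\end{remark}

\begin{remark}[A gap of order $d$ is unavoidable]
Let $d$ be even and $H\ge0$ of rank $d/2$. Choose $\ker H$ generically, so that $H$ is injective on the span of any $d/2$ or fewer indicator vectors of disjoint sets. The behavior $u=Hz$ on a ball has $w=0$. We claim that $q=q(\iota)\ge d/4$.

A plane with a model of order $q$ meets the graph of $A$ in dimension at least $d-q$: take $\xi=0$ and $B^\top\zeta=0$. This graph is $\{(Mv,v-Mv)\}$, where $M=(I+A)^{-1}$ is symmetric and substochastic. Passing to a limit gives a symmetric substochastic $M$ whose plane contains $(z,Hz)$ for all $z$ in a subspace $V$ of codimension at most $q$. The space $E=\ker(I-M)$ is spanned by indicators of disjoint sets. It contains $V\cap\ker H$, so $\dim E\ge d/2-q$ and hence $\dim HE\ge d/2-q$. But $E\perp HV$ gives $HE\perp V$, so $\dim HE\le q$.
\end{remark}

\begin{remark}[Limits are needed when $d\ge2$]
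Suppose that a network with $m$ edges realizes $u=\nabla F(z)$ on a ball. Regularity makes its central block invertible. The $r$-jet of $u$ at the center is then a rational function of $m(r+1)$ derivatives of the $G_e$. The $r$-jets of gradient maps form a space whose dimension grows like $r^d$. For large $r$, each graph therefore attains a nowhere dense set of jets. There are countably many graphs, so a Baire-generic $F$ is realized by none. This is Hilbert's counting argument for superpositions.
\end{remark}

\subsection{Excluding other operating points}

We use a theorem of Kragh~\cite[Theorem~1.1]{kragh}. Consider a compact embedded exact Lagrangian over a closed ball $D\subset\R^d$ that agrees with $u=0$ over a neighborhood of $\partial D$. It is generated by a family on $D\times\R^{2k}$ that equals a fixed form $\sum_j\pm y_j^2$ outside a compact set. All operating points of this family are regular, and they map diffeomorphically onto the Lagrangian.

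\begin{theorem}\label{thm:complete}
Let $\mathcal B\subset\R^{2d}$ be a connected, properly embedded, exact $d$-manifold that coincides with a linear relation $u=Hz$ outside a compact set. Let $\rho>0$, and let $\Lambda$ be the part of $\mathcal B$ over a sufficiently large ball. There are networks, with a common number of negative edges, that realize behaviors converging to the inclusion of $\Lambda$ and have no other operating point with $|z|\le\rho$.
\end{theorem}
\begin{proof}
Let the ball $D_0$ defining $\Lambda$ contain in its interior both $\{|z|\le\rho\}$ and the projection of the nonlinear part. Choose $\rho'\ge2d\rho$ with $D_0\subset\{|z|<\rho'\}$. Apply Kragh's theorem to the relation $(z,u-Hz)$ over a ball containing $\{|z|\le\rho'+1\}$, and add $\frac12z^\top Hz$. This gives a family $\Phi(z,y)$ for $\mathcal B$ over that ball. With $A_0\in\LL^\circ$ of unit weights and $x=(\tilde z,y)$, put
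\[
P(z,x)=\Phi(\tilde z,y)+\tfrac t2(z-\tilde z)^\top A_0(z-\tilde z).
\]
This family generates $(\tilde z+A_0^{-1}u/t,u)$, $(\tilde z,u)\in\Lambda$, which tends to the inclusion as $t\to\infty$. Let $j$ be the corresponding embedding.

Take a box $\Omega=\{|x_i|\le\rho_i\}$, with $\rho_i=\rho'$ for the coordinates $\tilde z$. For the coordinates $y$, take $\rho_i$ so large that $\Phi$ is standard near the corresponding faces and beyond. Then $j(\Lambda)$ lies over the interior of $\Omega$. For large $t$ and $|z|\le\rho$, there are signs $\sigma_i$ such that
\begin{equation}\label{eq:face}
\sigma_ix_iP_{x_i}>0\quad\text{on the faces }|x_i|=\rho_i .
\end{equation}
For $y$ this is clear. On a face $|\tilde z_i|=\rho'$, it follows from $\operatorname{sign}(\tilde z_i)\,(A_0(\tilde z-z))_i\ge\rho'-(2d-1)\rho>0$. Moreover, operating points with $x\in\Omega$ and $|z|\le\rho$ have $\tilde z-z=O(1/t)$, so they lie in $j(\operatorname{int}\Lambda)$.

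Approximate $\Phi$ by a polynomial near $\Omega$. Inequality~\eqref{eq:face} persists in a thin collar of the faces. By Lemma~\ref{lem:persist} and compactness, the new family generates a nearby copy of $\Lambda$ that contains all its operating points with $x\in\Omega$ and $|z|\le\rho$. Realize this family on a large box by Lemma~\ref{lem:source}.

Now add $\sigma_i\kappa\delta^{-2}\chi_i(x_i)$ to the potential of the $i$th negative edge. Here $\chi_i$ is even, vanishes on $[-\rho_i,\rho_i]$, and has $0<\chi_i''\le\frac12$ elsewhere. The edge remains negative. By property 3), every operating point has $\chi_i'(x_i)=O(\delta)$ for all $i$. For small $\delta$, $x$ therefore lies in $\Omega$ or in the collar. If $|x_i|\ge\rho_i$, the added term cannot oppose the sign in~\eqref{eq:face}, so the $i$th equation fails. Hence $x\in\Omega$, where nothing was changed.
\end{proof}

\section{Exact synthesis at two terminals}

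For $d=1$ and $\Lambda=[0,1]$, a behavior is an immersed current-voltage arc. Its phase $\theta(s)$ is a continuous inclination of the tangent line, determined up to adding a constant multiple of $\pi$. Here both the limit and the gap disappear.

\begin{theorem}\label{thm:arc}
An immersed arc is realized with at most $q$ negative edges if and only if its inclination can be chosen so that
\begin{equation}\label{eq:window}
-q\pi<\theta(s)<\pi/2\qquad\text{for all }s .
\end{equation}
In that case $2q+2$ nodes suffice. Moreover, $q(\iota)=w(\iota)$ for every immersed arc.
\end{theorem}
\begin{proof}
A model of order $q$ has $n_-(C)\ge0$ and $n_\le(S)\le q$. By Lemma~\ref{lem:index} these inequalities are~\eqref{eq:window}. Conversely, assume~\eqref{eq:window}. If $q=0$, the arc is part of the characteristic of one positive edge. Let $q\ge1$.

\emph{A model.} For $t\in\R$, the blocks
\[
A=e^{-t},\quad B=(1,\dots,1),\quad C=\diag(1-t,\dots,q-t)
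\]
define a regular form. It generates the line of slope $e^{-t}+\sum_j(t-j)^{-1}$. The inclination of this line has negative derivative, also at the poles, and decreases from $\pi/2$ to $-q\pi$. A smooth choice of $t(s)$ therefore gives a model for the arc.

The hidden increment $\xi(s)$ associated with the velocity $(z',u')$ satisfies $z'+(j-t)\xi_j=0$. If it vanished, so would the velocity. Choose $g(s)\in GL_q(\R)$ with $\xi=g\,(1,2,\dots,q)^\top$, and substitute $\xi=\delta gX$. In the new model $S=(S_{ij})_{0\le i,j\le q}$, all entries except $S_{00}=A$ are $O(\delta)$, and the hidden increments are $X_j=j/\delta$.

\emph{Linear networks.} Take nodes $j^\pm$, $0\le j\le q$, with terminals $0^\pm$. For $i<j$, join $i^\pm$ to $j^\pm$ with conductance $A/q-S_{ij}$, and $i^\pm$ to $j^\mp$ with conductance $A/q+S_{ij}$. For $j\ge1$, join $j^+$ to $j^-$ with conductance $S_{jj}-A$. For small $\delta$, the last $q$ conductances are negative and the others positive. At node potentials $c_j\pm y_j/2$ the network potential is
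\[
\tfrac12y^\top Sy+\frac{2A}q\sum_{i<j}(c_i-c_j)^2 .
\]
So this linear network is regular. The potentials $\pm z'(s)/2$ at $0^\pm$ and $\pm j/(2\delta)$ at $j^\pm$ solve its equations with terminal current $u'(s)$. If $\delta|z'|<1$, no edge has zero voltage, because no edge joins the two terminals.

\emph{Integration.} Give the nodes the potentials $\pm z(s)/2$ and $\pm js/(2\delta)$, up to a common shift. Every edge voltage $y_e(s)$ has nonvanishing derivative. Choose any flow $I_e(0)$ that carries $u(0)$ between the terminals, and integrate $I_e'=c_e(s)y_e'$, where $c_e(s)$ is the conductance above. Kirchhoff's laws then hold for all $s$, with terminal current $u(s)$. Define $G_e'(y_e(s))=I_e(s)$. Then $G_e''=c_e$ has constant sign, and $G_e$ extends to $\R$ with the same sign. This network realizes the arc, and the linear networks above are its linearizations.

Finally, for any arc, normalize $\theta$ so that $\min\nu_s=0$. Then $-w\pi\le\theta\le\pi/2$. Replace $\theta$ by $(1-\varepsilon)\theta+\varepsilon\pi/4$ and integrate the velocity again. The resulting arcs satisfy~\eqref{eq:window} with $q=w$ and converge to the given one. Theorem~\ref{thm:nec} gives the reverse inequality.
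\end{proof}

\section{Examples}

Consider the arc with velocity $(\cos\theta,\sin\theta)$, where $\theta(s)=\frac\pi4-\frac\pi2\sin s$ and $0\le s\le2\pi$. Its first half is an N-shaped characteristic and its second half is S-shaped. By Theorem~\ref{thm:arc}, each half is realized with one negative edge. The whole arc has $\theta\in[-\pi/4,3\pi/4]$ and width $2$. It is realized with two negative edges on six nodes, and it is not a limit of behaviors realized with one, however many positive edges are used. A spiral with $\theta(s)=-s$, $0\le s\le2\pi k$, has width $2k$. In both cases all singularities are simple folds, so the cost is invisible to a local analysis.

With four terminals, Theorem~\ref{thm:poly} realizes the hyperbolic umbilic
\[
x_1^3+x_2^3-u_1x_1-u_2x_2-u_3x_1x_2
\]
using two linear negative resistors. By Corollary~\ref{cor:sing}, one is not enough. The ultrasensitive terminal directions at the origin form the plane $\operatorname{im}D\phi(0)$, where $\phi=(x_1,x_2,x_1x_2)$. Multiplying $\phi$ by an invertible matrix moves this plane to any prescribed position. The selectivity observed in~\cite{fbs} can thus be assigned independently of the type of singularity.

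\section{Conclusions and perspectives}

Up to smooth approximation, the compact behaviors traced by regular operating points of signed networks are the exact and stably trivial ones. Their cost in negative edges is their width up to an error of at most $3d$, and equals the width for arcs. For $q\ge2d+1$, approximate synthesis with $q$ negative edges reduces to exactness and a problem about families of linear networks.

We have not determined how far this reduction extends to $q\le2d$. The general construction also gives no bound on the number of positive edges or on the internal voltages, and it does not make the realized points stable. Stability is controlled in Theorem~\ref{thm:poly}: with grounded capacitors, the dynamics is a gradient flow of $K-u^\top z$, so the nondegenerate minima of the prescribed unfolding are stable states. The number of negative edges needed for a prescribed excitable response, once dynamic edges are allowed, remains open.

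\end{document}
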